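# Maximal tail dependence of Hüsler–Reiss copulas in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal tail concordance measure (MTCM) is the largest value of a tail copula over hyperrectangles of unit volume, and its maximizer describes the most likely direction of joint stress. Multivariate formulas have so far relied on special algebraic structure. This paper treats survival Hüsler–Reiss copulas with an arbitrary variogram and any number of distinct sites. We determine the logarithm of the MTCM up to absolute constant factors, as the mean of the variogram plus an average of explicit entropy integrals. We then determine each log-coordinate of the maximizer, up to a factor and an additive term of the order of the log-MTCM. The factor depends only on how far the site is kept from the convex hulls of distant sites. This dependence is of optimal order when the sites may carry arbitrary weights. For Brown–Resnick models with power variogram of exponent $\alpha<2$, the factor depends only on $\alpha$, whatever the number and position of the sites. As a by-product, under the same geometric condition, the law of the maximizer of a finite Gaussian process is an optimal majorizing measure up to a constant.

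## 1 Introduction

Let $C$ be a $d$-dimensional copula. Its joint lower tail is described by the tail copula $\Lambda(\boldsymbol x)=\lim_{t\downarrow0}C(t\boldsymbol x)/t$ (Schmidt and Stadtmüller, 2006). The *tail dependence coefficient (TDC)* $\lambda=\Lambda(1,\dots,1)$, which goes back to Sibuya (1960), retains a single value of this function. Furman et al. (2015) argued that one should look instead for the direction in which dependence is strongest. This led Koike et al. (2023, 2026a) in the bivariate case, and Koike et al. (2026b) in general, to the *maximal tail concordance measure (MTCM)*

$$\lambda^\ast=\max\Bigl\{\Lambda(\boldsymbol b):\boldsymbol b\in(0,\infty)^d,\ \prod_{j=1}^d b_j=1\Bigr\}$$

and to its maximizer $\boldsymbol b^\ast$.

Koike et al. (2026b) obtain closed forms for survival Marshall–Olkin copulas, exchangeable Archimax copulas and nested Archimedean copulas. Their Theorem 2, on nested Archimedean copulas with regularly varying generators, can be put in a suggestive form. Let $\lambda_{jk}$ be the pairwise TDCs and $N_j(a)=\#\{k:\lambda_{jk}\ge2^{-a}\}$. Summing along the path from leaf $j$ to the root turns their formula into

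$$\log\frac{b_j^\ast}{\lambda^\ast}=\int_0^\infty\log\frac{d}{N_j(a)}\,\mathrm da,\qquad j=1,\dots,d. \tag{1}$$

Averaging over $j$ gives $\log(1/\lambda^\ast)$. In this family, therefore, both the measure and its direction are found by counting the neighbors of each variable at every level of pairwise dependence.

The aim of this paper is to show that this principle does not depend on a tree. We consider the copulas of Hüsler and Reiss (1989). They underlie the Brown–Resnick processes of spatial extremes (Kabluchko et al., 2009) and extremal graphical models (Engelke and Hitz, 2020). Their tail copula is a high-dimensional Gaussian integral, with one parameter for each pair of variables. We attach an explicit neighbor-counting score $S_j$ to each variable and write $\bar S$ for the average score. Theorem 1 shows that, for every variogram,

$$\frac{\bar S}{10}\le\log\frac1{\lambda^\ast}\le5\bar S .$$

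Theorem 2, the main result, shows that

$$\frac{\kappa_j}{52}\,(S_j+\bar S)\le\log\frac{b_j^\ast}{(\lambda^\ast)^2}\le5\,(S_j+\bar S),\qquad j=1,\dots,d.$$

Here $\kappa_j\in[0,1]$ is a geometric constant of the variogram, and no constant of larger order works for all weightings of the variables. For power variograms with exponent below two, $\kappa_j$ is bounded away from zero uniformly in the design.

These results are related to the theory of majorizing measures (Fernique, 1975; Talagrand, 1987). That theory estimates the expected maximum of a Gaussian process by entropy integrals. Liu (2025) gave a two-sided estimate for Fernique's functional, in which the law of the selected index is prescribed. Zadik (2026) proved the lower bound of the majorizing measure theorem by a Bayesian area identity; see also Pathak and Zhivotovskiy (2026) and, for Fernique's functional, the preprints arXiv:2612.31552 and arXiv:2612.49174. Our estimate of $\lambda^\ast$ reduces to this known type of result through a transport inequality, and Lemma 2 below is an adaptation of Zadik's argument. Those estimates concern averages or suprema over the index set. The direction $\boldsymbol b^\ast$ requires an estimate at each single index. To our knowledge, such estimates (Lemmas 1 and 3) are new.

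The paper is organized as follows. Section 2 introduces the model and the scores. Section 3 estimates the MTCM, and Section 4 its maximizer. Section 5 applies the results to networks of flood gauges, and Section 6 concludes. The proofs are collected in Appendix A.

## 2 A weighted measure of maximal tail dependence

Throughout, $d\ge2$, and the indices $1,\dots,d$ are called *sites*. A *variogram* is a matrix $\Gamma$ with $\Gamma_{jk}=|v_j-v_k|^2$ for distinct points $v_1,\dots,v_d$ of some Euclidean space $\mathbb R^n$. We allow these points to be affinely dependent.

Let $g$ be standard Gaussian in $\mathbb R^n$, and put $W_j=\exp(\langle g,v_j\rangle-|v_j|^2/2)$. The Hüsler–Reiss copula has stable tail dependence function $\mathbb E\max_jx_jW_j$. By inclusion–exclusion, its survival copula has the tail copula

$$\Lambda(\boldsymbol x)=\mathbb E\min_{1\le j\le d}x_jW_j,\qquad\boldsymbol x\in(0,\infty)^d. \tag{2}$$

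By the Cameron–Martin formula, (2) depends on the points only through $\Gamma$. The pairwise TDCs are $\lambda_{jk}=2\bar\Phi(\sqrt{\Gamma_{jk}}/2)$, where $\bar\Phi$ is the standard normal survival function.

**Definition 1** (Weighted MTCM). Let $\mathcal P$ be the set of probability vectors with $d$ positive entries. For $p\in\mathcal P$, put

$$\lambda_p^\ast=\sup\Bigl\{\Lambda(\boldsymbol b):\boldsymbol b\in(0,\infty)^d,\ \prod_{j=1}^d b_j^{p_j}=1\Bigr\}.$$

Equal weights give the MTCM. Weights proportional to integers give the MTCM of the model in which sites are listed with these multiplicities.

**Proposition 1** (Basic properties of the weighted MTCM). Let $\Lambda$ be given by (2).

(i) For every $p\in\mathcal P$, the supremum in Definition 1 is attained at a unique point $\boldsymbol b^\ast$.

(ii) For every $\boldsymbol x\in(0,\infty)^d$, we have $\Lambda(\boldsymbol x)=\inf_{p\in\mathcal P}\lambda_p^\ast\prod_jx_j^{p_j}$.

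By (ii), the weighted measures together determine the whole tail copula. We next introduce the quantities that replace the right-hand side of (1).

**Definition 2** (Isolation score). For $p\in\mathcal P$ and a site $j$, let

$$m_j=\sum_{k=1}^dp_k\Gamma_{jk},\qquad J_j=\int_0^\infty\Theta_j(s)\,\frac{\mathrm ds}{s^2},\qquad\text{where}\quad\Theta_j(s)=-\log\sum_{k=1}^dp_ke^{-s^2\Gamma_{jk}}.$$

The *isolation score* of site $j$ is $S_j=m_j+J_j$. A bar denotes a $p$-weighted average, as in $\bar S=\sum_jp_jS_j$.

Each score is a one-dimensional integral involving one row of $\Gamma$. To compare it with (1), let $B_j(r)=\{k:\Gamma_{jk}\le r^2\}$ and

$$I_j=\int_0^\infty\sqrt{\log\frac1{p(B_j(r))}}\,\mathrm dr,\qquad\delta_j=\max_k\sqrt{\Gamma_{jk}}.$$

**Proposition 2** (Basic properties of the score). For every site $j$,

(i) $2I_j-2\delta_j\le J_j\le4I_j$;

(ii) $J_j\le2\sqrt{m_j\log(1/p_j)}$.

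Thus $J_j$ is a smoothed version of the classical majorizing measure integral $I_j$.

## 3 MTCM for Hüsler–Reiss copulas

**Theorem 1** (MTCM for Hüsler–Reiss copulas). The following statements hold for every $d$, every variogram $\Gamma$ and every $p\in\mathcal P$.

(i) The weighted MTCM satisfies

$$\max\Bigl\{\frac{\bar m}4,\frac{\bar J}6\Bigr\}\le\log\frac1{\lambda_p^\ast}\le\frac{\bar m}4+5\bar J.$$

In particular, $\bar S/10\le\log(1/\lambda_p^\ast)\le5\bar S$.

(ii) For every site $j$,

$$-5\bar J\le\log b_j^\ast-\frac{m_j-\bar m}2\le5J_j.$$

(iii) For every site $j$, we have $\log(b_j^\ast/\lambda_p^\ast)\le m_j/2+5J_j$.

Under weak dependence, the first two parts are asymptotically exact. With equal weights, Proposition 2 gives $\bar J\le2\sqrt{\bar m\log d}$. Hence $\log(1/\lambda^\ast)\sim\bar m/4$ whenever $\bar m/\log d\to\infty$. Similarly, $\log b_j^\ast$ differs from $(m_j-\bar m)/2$ by at most $10\sqrt{\max\{m_j,\bar m\}\log d}$.

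Part (iii) provides a stress direction without any optimization. If $b_j$ is proportional to $\exp(m_j/2+5J_j)$ and $\prod_jb_j^{p_j}=1$, then monotonicity and homogeneity of $\Lambda$ give $\Lambda(\boldsymbol b)\ge e^{-\bar m/2-5\bar J}\ge(\lambda_p^\ast)^{32}$.

Combining Theorem 1 (i) with Proposition 1 (ii) yields an estimate of the entire tail copula.

**Corollary 1** (Tail copula and TDC). Write $\bar S(p)$ for the average score under the weights $p$. For every $\boldsymbol x\in(0,\infty)^d$,

$$\inf_{p\in\mathcal P}e^{-5\bar S(p)}\prod_jx_j^{p_j}\le\Lambda(\boldsymbol x)\le\inf_{p\in\mathcal P}e^{-\bar S(p)/10}\prod_jx_j^{p_j}.$$

In particular, $\frac1{10}\sup_p\bar S(p)\le\log(1/\lambda)\le5\sup_p\bar S(p)$.

The TDC is therefore governed by the least favorable weighting of the sites, and the MTCM by equal weighting.

## 4 The maximizing direction

### 4.1 Exposed sites

Theorem 1 bounds $b_j^\ast$ from above by the score of site $j$. A matching lower bound can fail. For a probability vector $q$, put

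$$\Delta_j(q)=\Bigl|\sum_kq_kv_k-v_j\Bigr|^2=\sum_kq_k\Gamma_{jk}-\frac12\sum_{k,l}q_kq_l\Gamma_{kl}.$$

**Proposition 3** (Shielding). For every $p\in\mathcal P$, every site $j$ and every probability vector $q$,

$$\log b_j^\ast\le\sum_kq_k\log b_k^\ast+\frac{m_j}2+\sqrt{2\Delta_j(q)\log(1/p_j)}.$$

A site close to a convex combination of other sites thus inherits their bounds, however isolated it is. The following constant quantifies this effect.

**Definition 3** (Exposure). The *exposure* $\kappa_j\in[0,1]$ of site $j$ is the largest number $\kappa$ such that

$$\operatorname{dist}\bigl(v_j,\operatorname{conv}\{v_k:|v_k-v_j|\ge r\}\bigr)\ge\kappa r\qquad\text{for all }r\in(0,\delta_j].$$

The exposure depends on $\Gamma$ but not on $p$. Positivity of $\kappa_j$ is a convex-hull analogue of local nondeterminism (Berman, 1973). The next theorem shows that shielding is the only obstruction to a formula of type (1).

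**Theorem 2** (Maximizing direction for Hüsler–Reiss copulas). Let $\Gamma$ be a variogram of any dimension and let $j$ be a site.

(i) For every $p\in\mathcal P$,

$$\frac{\kappa_j}{52}\,(S_j+\bar S)\le\log\frac{b_j^\ast}{(\lambda_p^\ast)^2}\le5\,(S_j+\bar S).$$

(ii) The factor $\kappa_j$ is of the right order for every $\Gamma$ and $j$:

$$\frac{\kappa_j}{52}\le\inf_{p\in\mathcal P}\frac{\log\{b_j^\ast/(\lambda_p^\ast)^2\}}{S_j+\bar S}\le\frac{\kappa_j}{\sqrt2}.$$

If $\kappa_jS_j$ is large compared with $\bar S$, then $\log b_j^\ast$ itself lies between constant multiples of $\kappa_jS_j$ and $S_j$. At every site, we also have $-5\bar S\le\log b_j^\ast\le5S_j$, because $b_j^\ast\ge\lambda_p^\ast$.

### 4.2 Brown–Resnick models

Recall that a *Bernstein function* vanishing at zero has the form $f(a)=ca+\int_0^\infty(1-e^{-ta})\,\Pi(\mathrm dt)$, with $c\ge0$ and a measure $\Pi$.

**Proposition 4** (A lower bound on the exposure). Let $\Gamma_{jk}=f(\Gamma^0_{jk})$, where $\Gamma^0$ is a variogram and $f\not\equiv0$ is such a Bernstein function. Suppose that $f(2a)\le2^\theta f(a)$ for all $a>0$ and some $\theta<1$. Then $\kappa_j^2\ge1-2^{\theta-1}$ for every $j$.

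If $f$ is a Bernstein function vanishing at zero, then so is $a\mapsto f(a^{\alpha/2})$ for $\alpha\in(0,2)$. By concavity of $f$, it satisfies the growth condition with $\theta=\alpha/2$. This gives the following result.

**Corollary 2** (Brown–Resnick models). Let $t_1,\dots,t_d$ be distinct points of a Euclidean space of any dimension. Let $\Gamma_{jk}=f(|t_j-t_k|^\alpha)$, with $\alpha\in(0,2)$ and $f\not\equiv0$ a Bernstein function vanishing at zero. Then, for all $p\in\mathcal P$ and all $j$,

$$\frac{\sqrt{1-2^{\alpha/2-1}}}{52}\,(S_j+\bar S)\le\log\frac{b_j^\ast}{(\lambda_p^\ast)^2}\le5\,(S_j+\bar S).$$

The power variograms correspond to $f(a)=ca$, and the powered exponential variograms to $f(a)=c(1-e^{-c'a})$. Hierarchical models are covered as well. If $\Gamma$ is an ultrametric, then all its positive powers are variograms. Letting $\theta\downarrow0$ in Proposition 4 gives $\kappa_j^2\ge1/2$.

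### 4.3 The law of the maximizer of a Gaussian process

The estimates behind Theorem 2 have a consequence outside extreme value theory. Talagrand's theorem states that some weights $p$ make $\max_jI_j$ comparable with the expected maximum of the process. The probabilistic meaning of such weights is regarded as obscure; see the discussion in Zadik (2026, Section 3). For exposed index sets, the most natural candidate works.

**Corollary 3** (The law of the maximizer is a majorizing measure). Let $G_j=\langle g,v_j\rangle$, and suppose that $\kappa_j>0$ for all $j$. Let $p$ be the law of the index at which $\max_kG_k$ is attained. Then

$$\frac1{20}\,\mathbb E\max_kG_k\le I_j\le\frac{30}{\kappa_j}\,\mathbb E\max_kG_k,\qquad j=1,\dots,d.$$

This applies to fractional Brownian fields on arbitrary finite sets, with a constant depending only on the Hurst index. Some condition is needed: if $v_j$ is a convex combination of the other points, then $p_j=0$ and $I_j=\infty$.

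## 5 Application to gauge networks and basis risk

Let $\boldsymbol U$ follow a survival Hüsler–Reiss copula, and let $\{U_j\le tb_j^\ast\}$ represent a flood at gauge $j$. Consider a parametric cover that pays when all gauges are flooded, as in Koike et al. (2026b, Section 5.2). Given a flood at gauge $j$, the probability of a payment tends to $\lambda^\ast/b_j^\ast$ as $t\downarrow0$. By Theorem 1 (iii), this limit is at least $\exp(-m_j/2-5J_j)$.

The following examples use equal weights and $\Gamma_{jk}=|t_j-t_k|^\alpha$ with $\alpha\in(0,2]$. Implied constants depend only on $\alpha$.

**Example 1** (A gauge between two networks). Place $N\ge2$ equally spaced gauges on each of $[0,1]$ and $[3,4]$, endpoints included. Add one gauge, labeled $0$, at $t_0=2$, so that $d=2N+1$.

The interval of radius $\epsilon\le1$ around a grid gauge has weight at least $\epsilon/10$. Hence $I_j=O(1)$ for these gauges, whereas $\sqrt{\log d}\le I_0\le2\sqrt{\log d}$. It follows that $\bar S=O(1)$. By Theorem 1, the MTCM and the grid coordinates of $\boldsymbol b^\ast$ stay bounded away from zero and infinity as $N\to\infty$.

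For $\alpha<2$, Corollary 2 shows that $\log b_0^\ast$ is of exact order $\sqrt{\log d}$. The limiting probability of a payment given a flood at gauge $0$ therefore tends to zero. For $\alpha=2$, the point $v_0$ is the midpoint of two grid points, and Proposition 3 shows that $b_0^\ast$ stays bounded. The restriction $\alpha<2$ in Corollary 2 is thus essential.

**Example 2** (A remote gauge). Move gauge $0$ to $t_0=4+d^{1/\alpha}$. Then $\lambda\le2\bar\Phi(\sqrt d/2)\le e^{-d/8}$.

On the other hand, $\bar m=O(1)$ and $I_0=O(\sqrt{d\log d})$. For the grid gauges, $I_j=O(1+\sqrt{d\log(d/(d-1))})=O(1)$. Hence $\bar S=O(1)$, and $\lambda^\ast$ stays bounded away from zero. A single gauge makes the TDC exponentially small without changing the order of the MTCM.

All bivariate margins in these examples are exchangeable. An unbalanced direction $\boldsymbol b^\ast$ can therefore result from the layout of the network alone.

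## 6 Conclusion

We showed that the neighbor-counting formula (1) has a counterpart for Hüsler–Reiss copulas in every dimension. It determines the logarithm of the MTCM up to absolute constant factors for every variogram. It also determines each log-coordinate of the maximizing direction, up to an additive term of the order of the log-MTCM and a factor governed by the exposure of the site. The constants appear in the exponent and have not been optimized, so the results describe orders of magnitude rather than numerical values. They do not cover $t$ copulas, and at sites with very small exposure our upper and lower bounds can be far apart.

## Appendix A Proofs

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and let $D(Q\|P)$ denote relative entropy. We use four published results.

- **(T)** Let $P$ be a probability measure proportional to $e^{-\phi}\gamma$, with $\phi$ convex. For every probability measure $Q$ there is a coupling $X\sim P$, $X'\sim Q$ with $\mathbb E|X-X'|^2\le2D(Q\|P)$ (Talagrand, 1996; Bobkov and Ledoux, 2000). In particular, the means of $P$ and $Q$ differ by at most $\sqrt{2D(Q\|P)}$.
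- **(LS)** If $F$ is Lipschitz and $P=e^{-F}\gamma$ is a probability measure, then $D(P\|\gamma)\le\frac12\mathbb E_P|\nabla F|^2$ (Gross, 1975).
- **(PL)** Marginals of log-concave functions are log-concave (Prékopa, 1973). If $f_0,f_1,f$ are probability densities with $f((a+b)/2)\ge\sqrt{f_0(a)f_1(b)}$ for all $a,b$, then $f_1$ is a translate of $f_0$ almost everywhere (Dubuc, 1977).
- **(IM)** Let $Z$ be bounded and independent of $g\sim\gamma$, and let $Y_s=sZ+g$. The mutual information between $Z$ and $Y_s$ equals $\int_0^st\,\mathbb E|Z-\mathbb E[Z\mid Y_t]|^2\,\mathrm dt$ (Guo et al., 2005).

We also use Frullani's identity. If $u$ is monotone on $(0,\infty)$ with finite limits and $c>1$, then $\int_0^\infty\{u(s)-u(cs)\}\,\mathrm ds/s=\{u(0+)-u(\infty)\}\log c$.

For $y\in\mathbb R^d$, put

$$F_y(g)=\max_k\{\langle g,v_k\rangle-y_k\},\qquad\psi_j(g)=F_y(g)-\langle g,v_j\rangle+y_j\ge0.$$

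The *cell* $A_k$ is the set on which the maximum is attained at $k$. Since the $v_k$ are distinct, different cells overlap in null sets, and $\nabla F_y=v_k$ almost everywhere on $A_k$. Replacing $g$ by $-g$ in (2) gives

$$\Lambda(\boldsymbol x)=\int e^{-F_y}\,\mathrm d\gamma,\qquad y_k=\log x_k-|v_k|^2/2. \tag{3}$$

Given $p\in\mathcal P$, we translate the points so that $\sum_kp_kv_k=0$, and we put $V=\sum_kp_k|v_k|^2$. Then $m_j=|v_j|^2+V$ and $\bar m=2V$. By homogeneity of $\Lambda$,

$$\log\lambda_p^\ast=\sup_y\Bigl\{\log\int e^{-F_y}\,\mathrm d\gamma-\bar y\Bigr\}-\frac V2. \tag{4}$$

### A.1 Proposition 1

*Proof.* (i) The function $\Lambda$ is continuous and positive, and $\Lambda(\boldsymbol b)\le\min_jb_j$. The constraint together with a lower bound on $\min_jb_j$ defines a compact set. Hence the supremum is attained.

Let $\boldsymbol b^\ast$ be a maximizer, and let $y$ correspond in (3) to $\boldsymbol x=\boldsymbol b^\ast/\lambda_p^\ast$. Then $P_\ast=e^{-F_y}\gamma$ is a probability measure. The derivative of $\log\int e^{-F_y}\,\mathrm d\gamma$ in $y_k$ is $P_\ast(A_k)$. The first-order condition in (4) and integration by parts therefore give

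$$P_\ast(A_k)=p_k\quad\text{for all }k,\qquad\mathbb E_{P_\ast}g=-\mathbb E_{P_\ast}\nabla F_y=0. \tag{5}$$

The first relation is the balance condition of Koike et al. (2026b, Proposition 2 (v)). It is a Gaussian analogue of the moment measure equation of Cordero-Erausquelin and Klartag (2015).

Suppose that $y$ and $y'$ arise in this way from two maximizers. Then $\bar y=\bar y'$. The function $e^{-F_y(g)-|g|^2/2}$ is jointly log-concave in $(g,y)$. Hence $\int e^{-F_{(y+y')/2}}\,\mathrm d\gamma\ge1$, and maximality forces equality.

By (PL), the two measures $P_\ast$ are translates of each other. Both are centered, so $F_y=F_{y'}$. Since every cell is non-empty, $y_k=\sup_g\{\langle g,v_k\rangle-F_y(g)\}$. Thus $y=y'$.

(ii) The function $L(z)=\log\Lambda(e^{z_1},\dots,e^{z_d})$ is concave by (PL), and its gradient lies in the closed simplex. Put $L^\circ(p)=\sup_z\{L(z)-\langle p,z\rangle\}$. This function is convex and equals $\log\lambda_p^\ast$ on $\mathcal P$.

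By definition, $L(z)\le L^\circ(p)+\langle p,z\rangle$, with equality at $p^0=\nabla L(z)$. Fix $p^1\in\mathcal P$ and let $p=(1-\epsilon)p^0+\epsilon p^1\in\mathcal P$. By convexity, the right-hand side then tends to $L(z)$ as $\epsilon\downarrow0$. ∎

### A.2 Proposition 2

*Proof.* (i) Put $\varphi(r)=\sqrt{\log(1/p(B_j(r)))}$, which is non-increasing and right-continuous. Let $r(s)=\min\{r\ge0:\varphi(r)\le sr\}\le\delta_j$. We have $r(s)>t$ if and only if $s<\varphi(t)/t$. Hence $\int_0^\infty r(s)^2\,\mathrm ds=2I_j$.

Keeping only the sites in $B_j(r)$ gives

$$\Theta_j(s)\le\log\frac1{p(B_j(r))}+s^2r^2\qquad\text{for all }r\ge0. \tag{6}$$

Thus $\Theta_j(s)\le2s^2r(s)^2$, and $J_j\le4I_j$.

For $t<r(s)$, we have $e^{-\Theta_j(s)}\le e^{-\varphi(t)^2}+e^{-s^2t^2}\le2e^{-s^2t^2}$. Hence $\Theta_j(s)\ge s^2r(s)^2-\log2$. Integration over $s\ge1/\delta_j$ gives $J_j\ge2I_j-\delta_j-\delta_j\log2$.

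(ii) By Jensen's inequality and (6) with $r=0$, we have $\Theta_j(s)\le\min\{s^2m_j,\log(1/p_j)\}$. Integrating this bound proves the claim. ∎

### A.3 Theorem 1

Both lemmas of this subsection use the penalized maximum

$$\psi_{j,s}(g)=\max_k\Bigl\{\langle g,v_k-v_j\rangle-y_k+y_j-\frac s2\Gamma_{jk}\Bigr\},\qquad s\ge0.$$

Let $k_s(g)$ be a maximizing index and $R_s(g)=|v_{k_s(g)}-v_j|$. As a function of $s$, $\psi_{j,s}(g)$ is convex and piecewise linear with slope $-R_s^2/2$. It equals $\psi_j(g)$ at $s=0$ and vanishes for large $s$. Hence $R_s$ is non-increasing in $s$, and

$$\psi_j(g)=\frac12\int_0^\infty R_s(g)^2\,\mathrm ds. \tag{7}$$

Without the offsets $y$, this is the area identity of Zadik (2026, Proposition 2.3).

**Lemma 1** (Upper bound at one site). Let $P$ be as in (T), and suppose that $P(A_k)=p_k$ for all $k$. Then $\mathbb E_P\psi_j\le5J_j$ for every $j$.

*Proof.* Put $\eta=\mathbb E_P\psi_j$, $u(s)=\mathbb E_P\psi_{j,s}$ and $e(s)=\mathbb E_PR_s^2$. Then $u$ decreases from $\eta$ to $0$, and $\int_0^\infty e(s)\,\mathrm ds=2\eta$ by (7).

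Fix $s>0$ and let $Q$ be the probability measure proportional to $e^{-s^2R_0^2}P$. Since $R_0^2=\Gamma_{jk}$ on $A_k$, the normalizing constant is $e^{-\Theta_j(s)}$. With $M^2=\mathbb E_QR_0^2$, we obtain

$$D(Q\|P)+s^2M^2=\Theta_j(s).$$

Let $X\sim P$ and $X'\sim Q$ be coupled as in (T), and put $w^2=\mathbb E|X-X'|^2\le2D(Q\|P)$. The function $\psi_{j,s}$ is convex in $g$, with a subgradient of norm $R_s$. Hence, almost surely,

$$\begin{aligned}\psi_{j,s}(X)-\psi_{j,s}(X')&\le R_s(X)\,|X-X'|,\\ \psi_{j,s}(X')-\psi_{j,3s}(X')&\le sR_0(X')^2,\\ \psi_{j,3s}(X')-\psi_{j,3s}(X)&\le R_0(X')\,|X-X'|.\end{aligned}$$

Adding these inequalities and taking expectations gives

$$u(s)-u(3s)\le w\sqrt{e(s)}+sM^2+wM\le\frac{se(s)}4+\frac{5w^2}{4s}+2sM^2\le\frac{se(s)}4+\frac{5\Theta_j(s)}{2s}.$$

Now integrate against $\mathrm ds/s$. Frullani's identity yields $\eta\log3\le\eta/2+5J_j/2$. Since $\log3>1$, it follows that $\eta\le5J_j$. ∎

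**Lemma 2** (Lower bound on average). For every $y$, we have $\int F_y\,\mathrm d\gamma+\bar y\ge\bar J/6$.

*Proof.* Let $Z=v_j$ with probability $p_j$, independently of $g\sim\gamma$, and put $Y_s=sZ+g$. Given $Z=v_j$, the index $k_s(g)$ maximizes $\langle Y_s,v_k\rangle-y_k-s|v_k|^2/2$. It is therefore a function of $Y_s$ alone.

Let $\iota(s)$ be the mutual information between $Z$ and $Y_s$. By (7), optimality of the conditional mean, (IM) and Fubini's theorem,

$$\int F_y\,\mathrm d\gamma+\bar y=\sum_jp_j\int\psi_j\,\mathrm d\gamma\ge\frac12\int_0^\infty\mathbb E|Z-\mathbb E[Z\mid Y_s]|^2\,\mathrm ds=\frac12\int_0^\infty\iota(s)\frac{\mathrm ds}{s^2}.$$

We bound $\iota(s)$ as in Haussler and Opper (1997). Let $f_j$ be the density of $sv_j+g$, and put $f=\sum_kp_kf_k$ and $h=\sum_kp_k\sqrt{f_k}$. Since $\int\sqrt{f_jf_k}=e^{-s^2\Gamma_{jk}/8}$, Jensen's inequality gives

$$\Theta_j(s/\sqrt8)=-\log\int\sqrt{f_j}\,h\le\int f_j\log\frac{\sqrt{f_j}}h.$$

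Using $\log a\ge1-1/a$, we obtain

$$\iota(s)-\sum_jp_j\Theta_j(s/\sqrt8)\ge\sum_jp_j\int f_j\log\frac{\sqrt{f_j}\,h}f\ge1-\int f=0.$$

Consequently, $\int F_y\,\mathrm d\gamma+\bar y\ge\bar J/(2\sqrt8)\ge\bar J/6$. ∎

*Proof of Theorem 1.* Let $y$ and $P_\ast$ be as in Section A.1. Put

$$h_j=\log(b_j^\ast/\lambda_p^\ast)=y_j+|v_j|^2/2,\qquad\eta_j=\mathbb E_{P_\ast}\psi_j,\qquad D_\ast=D(P_\ast\|\gamma)=-\mathbb E_{P_\ast}F_y.$$

Then $\bar h=\log(1/\lambda_p^\ast)$. Since $P_\ast$ is centered by (5), we have $\eta_j=y_j-D_\ast$. Therefore

$$h_j=\frac{|v_j|^2}2+D_\ast+\eta_j,\qquad0\le D_\ast\le\frac V2,\qquad0\le\eta_j\le5J_j, \tag{8}$$

where the upper bounds follow from (5), (LS) and Lemma 1.

Part (iii) is immediate from (8). Moreover, $\log b_j^\ast=h_j-\bar h=(m_j-\bar m)/2+\eta_j-\bar\eta$, which proves (ii). Averaging (8) gives $\bar h\ge V/2=\bar m/4$.

For the rest of (i), consider the function $z\mapsto\int F_z\,\mathrm d\gamma+\bar z$. It is continuous, invariant under adding a constant to all $z_k$, and at least $\bar z-\min_kz_k$. It thus attains its minimum $\mathcal F$ at some $z$. By the first-order condition, the cells of $z$ have $\gamma$-measure $p_k$. Lemma 1 with $P=\gamma$ and Lemma 2 give

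$$\bar J/6\le\mathcal F\le5\bar J.$$

Jensen's inequality in (4), evaluated at $z$, shows that $\bar h\le V/2+\mathcal F\le\bar m/4+5\bar J$.

It remains to show that $\mathcal F\le\bar h$. Couple $X\sim\gamma$ and $X'\sim P_\ast$ as in (T), and let $K$ be the index of the cell of $z$ that contains $X$. Then $K$ has law $p$, and $\mathcal F=\mathbb E\langle X,v_K\rangle$. Since $\langle X',v_K\rangle\le F_y(X')+y_K$, we obtain

$$\mathcal F\le\mathbb E\langle X',v_K\rangle+\sqrt{2D_\ast V}\le(-D_\ast+\bar y)+\Bigl(D_\ast+\frac V2\Bigr)=\bar h.\qquad∎$$

### A.4 Proposition 3

*Proof.* We keep the notation of the preceding proof. On $A_j$, we have $y_j\le y_k+\langle g,v_j-v_k\rangle$ for every $k$. Average this inequality over $k$ with weights $q$, and over $g$ under $Q=P_\ast(\cdot\mid A_j)$.

By (5), $D(Q\|P_\ast)=\log(1/p_j)$ and $P_\ast$ is centered. Hence (T) gives $|\mathbb E_Qg|\le\sqrt{2\log(1/p_j)}$, and

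$$y_j\le\sum_kq_ky_k+\sqrt{2\Delta_j(q)\log(1/p_j)}.$$

The claim follows from $y_k\le h_k$ and $h_j\le y_j+m_j/2$. ∎

### A.5 Theorem 2

Put $\rho_j=\sum_kp_k\sqrt{\Gamma_{jk}}>0$. The next lemma is the converse of Lemma 1.

**Lemma 3** (Lower bound at one site). Let $\beta\in\{0,1\}$, and let $P=e^{-\beta F_y}\gamma$ be a probability measure with $P(A_k)=p_k$ for all $k$. Then

$$\kappa_jJ_j\le24\,\mathbb E_P\psi_j+8\beta|v_j|^2+12\rho_j.$$

*Proof.* Write $\kappa=\kappa_j$ and $\eta=\mathbb E_P\psi_j$. We may assume that $\kappa>0$. Note that $P$ is centered, by the integration by parts in (5).

We tilt $P$ towards the cell of $j$. For $s>0$, let

$$\zeta(s)=\mathbb E_Pe^{-s\psi_j},\qquad Q_s=\frac{e^{-s\psi_j}}{\zeta(s)}P,\qquad H(s)=\log\mathbb E_P\Bigl(\frac{\mathrm dQ_s}{\mathrm dP}\Bigr)^2.$$

*Step 1: the total cost of the tilts.* The function $u(s)=-s^{-1}\log\zeta(s)$ is non-negative and non-increasing, with $u(0+)=\eta$. Moreover, $H(s)=\log\zeta(2s)-2\log\zeta(s)=2s\{u(s)-u(2s)\}$. Frullani's identity gives

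$$\int_0^\infty H(s)\frac{\mathrm ds}{s^2}\le2\eta\log2. \tag{9}$$

By Jensen's inequality, $D(Q_s\|P)\le H(s)$.

*Step 2: the barycenter of the tilted cell probabilities.* Put $q_k=Q_s(A_k)>0$ and $t(s)=|\sum_kq_kv_k-v_j|$. Since $\kappa>0$, we have $t(s)>0$.

The Lebesgue density of $Q_s$ is proportional to $\exp\{-(\beta+s)F_y(g)+s\langle g,v_j\rangle-|g|^2/2\}$. Its gradient integrates to zero, so

$$(\beta+s)\Bigl(\sum_kq_kv_k-v_j\Bigr)=-\beta v_j-\mathbb E_{Q_s}g.$$

By (T), $|\mathbb E_{Q_s}g|^2\le2H(s)$. Hence

$$t(s)^2\le\frac{2\beta|v_j|^2}{(1+s)^2}+\frac{4H(s)}{s^2}. \tag{10}$$

*Step 3: from the barycenter to the weight of a ball.* Let $r=2t(s)/\kappa$ and $\theta=q(B_j(r))$. Split the sum defining $t(s)$ into the sites inside and outside $B_j(r)$. By the definition of $\kappa$,

$$\frac{\kappa r}2=t(s)\ge(1-\theta)\kappa r-\theta r\ge(\kappa-2\theta)r.$$

Thus $\theta\ge\kappa/4$. The Cauchy–Schwarz inequality, applied to the union of the cells in $B_j(r)$, gives $\theta^2\le p(B_j(r))\,e^{H(s)}$. Together with (6), this yields

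$$\Theta_j(\kappa s)\le H(s)+4s^2t(s)^2+2\log(4/\kappa).$$

*Step 4: integration.* By the last bound, (9) and (10),

$$\begin{aligned}\kappa\int_{1/\rho_j}^\infty\Theta_j(a)\frac{\mathrm da}{a^2}&\le\int_0^\infty\Bigl\{\frac{H(s)}{s^2}+4t(s)^2\Bigr\}\mathrm ds+2\rho_j\kappa\log\frac4\kappa\\&\le34\eta\log2+8\beta|v_j|^2+3\rho_j.\end{aligned}$$

For $a\le1/\rho_j$, Markov's inequality gives $p(B_j(2\rho_j))\ge1/2$, and so $e^{-\Theta_j(a)}\ge e^{-4}/2$. On $[e^{-4}/2,1]$ we have $-\log x\le5(1-x)$. Therefore

$$\int_0^{1/\rho_j}\Theta_j(a)\frac{\mathrm da}{a^2}\le5\sum_kp_k\int_0^\infty\bigl(1-e^{-a^2\Gamma_{jk}}\bigr)\frac{\mathrm da}{a^2}=5\sqrt\pi\,\rho_j\le9\rho_j.$$

Since $\kappa\le1$ and $34\log2<24$, the lemma follows. ∎

*Proof of Theorem 2.* (i) The middle term equals $h_j+\bar h$. The upper bound follows from Theorem 1 (i) and (iii).

For the lower bound, we first estimate $\rho_j$. By Proposition 1 (i) and symmetry, the MTCM of a bivariate margin is its TDC. For $k\ne j$, we thus have

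$$1=\Lambda(e^{h_1},\dots,e^{h_d})\le\mathbb E\min\{e^{h_j}W_j,e^{h_k}W_k\}\le e^{(h_j+h_k)/2}\lambda_{jk}.$$

The function $a\mapsto-\log(2\bar\Phi(a))$ is convex, vanishes at zero and has slope $\sqrt{2/\pi}$ there. Hence $h_j+h_k\ge\sqrt{2\Gamma_{jk}/\pi}$. This also holds for $k=j$, because $h_j\ge0$. Averaging over $k$ gives $\rho_j\le\sqrt{\pi/2}\,(h_j+\bar h)$.

Now apply Lemma 3 to $P_\ast$. By (8),

$$\kappa_jJ_j\le24h_j+12\sqrt{\pi/2}\,(h_j+\bar h)\le40(h_j+\bar h).$$

By (8) again, $m_j=|v_j|^2+V\le2(h_j+\bar h)$. By Theorem 1, $\bar S\le10\bar h$. Adding these three bounds gives $\kappa_j(S_j+\bar S)\le52(h_j+\bar h)$.

(ii) Only the upper bound remains to be shown. The set in Definition 3 changes only when $r$ passes one of the distances $|v_k-v_j|$, so equality holds there for some $r\in(0,\delta_j]$. Let $T=\{k:|v_k-v_j|\ge r\}$, and choose $q$ supported on $T$ with $\Delta_j(q)=\kappa_j^2r^2$.

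Let $p$ spread weight $1-\epsilon$ evenly over $T$, and weight $\epsilon$ evenly over its complement, which contains $j$. As $\epsilon\downarrow0$, Proposition 2 (ii) gives $\bar S=O(1)$ and $S_k=O(1)$ for $k\in T$. By Theorem 1 and Proposition 3,

$$h_j+\bar h\le\kappa_jr\sqrt{2\log(1/\epsilon)}+O(1).$$

Every ball around $j$ of radius less than $r$ has weight at most $\epsilon$. By Proposition 2 (i), $S_j\ge2r\sqrt{\log(1/\epsilon)}-O(1)$. Dividing and letting $\epsilon\downarrow0$ completes the proof. ∎

### A.6 Proposition 4

*Proof.* Let $q$ be a probability vector with $q_j=0$. Put $a=\min\{\Gamma^0_{jk}:q_k>0\}$ and $w=e_j-q$, where $e_j$ is the $j$th unit vector. The entries of $w$ sum to zero, and $\Delta_j(q)=-\frac12w^\top\Gamma w$.

The matrix $K_t=(e^{-t\Gamma^0_{kl}})_{k,l}$ is positive semidefinite with unit diagonal (Schoenberg, 1938). By the Cauchy–Schwarz inequality,

$$w^\top K_tw\ge(e_j^\top K_tw)^2\ge(1-e^{-ta})^2=2(1-e^{-ta})-(1-e^{-2ta}).$$

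The linear part of $f$ contributes a non-negative term to $\Delta_j(q)$, and it cancels in $2f(a)-f(2a)$. Hence

$$\Delta_j(q)\ge\frac12\int_0^\infty w^\top K_tw\,\Pi(\mathrm dt)\ge\frac{2f(a)-f(2a)}2\ge(1-2^{\theta-1})f(a).$$

Since $f(a)=\min\{\Gamma_{jk}:q_k>0\}$, the claim follows. ∎

### A.7 Corollary 3

*Proof.* Take $y=0$ and $P=\gamma$. Every $v_k$ is a vertex of the convex hull of the points, so $p_k=\gamma(A_k)>0$. Put $M=\mathbb E\max_kG_k$. Neither $p$ nor $M$ changes when the points are translated, and $\mathbb E_P\psi_j=M$ for every $j$.

Lemma 1 and Proposition 2 (i) give $M\le5J_j\le20I_j$.

Conversely, $M\ge\mathbb E\max\{G_j,G_k\}=\sqrt{\Gamma_{jk}/(2\pi)}$ for every $k$, so $\rho_j\le\delta_j\le\sqrt{2\pi}\,M$. Proposition 2 (i) and Lemma 3 with $\beta=0$ now yield

$$I_j\le\frac{J_j}2+\delta_j\le\frac{12+7\sqrt{2\pi}}{\kappa_j}\,M\le\frac{30}{\kappa_j}\,M.\qquad∎$$
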